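# Linear RNN Scaling Laws Without a Spectral Gap: When More Sequences Beat Longer Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The known scaling laws for sketched linear RNNs assume a uniformly stable teacher, whose correlations decay within a bounded number of tokens. We remove this assumption. The lifetime of the $j$-th latent mode is of order $\tau j^{-r}$, where $\tau\ge1$ is arbitrary and $r$ has either sign. This family contains the stable teachers studied before, nearly unstable teachers, long-memory teachers and random walks. For gradient descent on $N$ trajectories of length $P$, we prove matching bounds on the excess risk, with no logarithmic losses and with constants independent of the spectral gap. The bounds depend on a modified spectrum, in which the memory of mode $j$ is truncated at $NP/j$. As a consequence, trajectory count and length can be inequivalent even for stationary data. For a wide, optimally stopped student, one long trajectory is polynomially worse than many short ones exactly when the summed autocovariance diverges polynomially.

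## 1 Introduction

Sketched linear regression is a standard solvable model of neural scaling laws (Lin et al., 2024; 2025). Anonymous (2027) extended it to next-token prediction. In that model a latent linear RNN with transition $A_*$ generates $N$ trajectories of length $P$, and a student of width $M$ is trained by gradient descent (GD) for a horizon $R$. The main theorem of that paper gives the orders of approximation, bias and variance when $NP\gtrsim RM/(1-\rho)$, where $\|A_*\|\le\rho<1$. Chen et al. (2026) obtain matching total-risk bounds under stationary evaluation, with a different sample condition.

Both results fix $\rho<1$, and both compare the empirical covariance with its expectation. A fixed gap forces exponentially decaying correlations, whereas correlations in text decay polynomially (Lin & Tegmark, 2017). Without a gap, the empirical covariance can be far from its expectation in the directions being learned. We determine the scaling law in this setting, for the same student, algorithm and risk.

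We prove three things.

1. **A gap-free scaling law.** Theorem 3.1 bounds approximation, bias, variance and total risk, uniformly in the memory of the teacher. For long-memory teachers and random walks it applies to a single trajectory. For a fixed gap it recovers the rates of Anonymous (2027), with $RM$ in the sample conditions replaced by the number of learned modes.
2. **A few-trajectory regime.** When the learned modes outnumber the effectively independent stretches of data, the bias exponent changes and the variance gains a polynomial factor. Both effects have matching lower bounds for every teacher in the family.
3. **A threshold for interchangeability.** For stationary long-memory data, Corollary 3.1 identifies when the optimal early-stopping exponent depends on how the tokens are divided into trajectories.

**Notation.** The relations $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on the exponents $\alpha,\theta,r,\zeta$ and on the comparison constants in Assumptions 1 and 2. They do not depend on $\tau,d,M,N,P,L$ or $R$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mu_j(\cdot)$ for the $j$-th largest eigenvalue. We put $\|B\|_G^2=\operatorname{Tr}(BGB^\top)$ for matrices and $\|f\|_G^2=f^\top Gf$ for vectors. The number of tokens is $n:=NP$.

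## 2 Preliminary

### 2.1 Problem setup

The model is that of Anonymous (2027).

**Teacher and observations.** There are $N\ge1$ independent trajectories of length $P\ge2$ in $\mathbb R^d$:
$$x_{i,p+1}=A_*x_{i,p}+\xi_{i,p+1},\qquad 0\le p<P.$$
The initial states $x_{i,0}\sim\mathcal N(0,\Sigma_0)$ and innovations $\xi_{i,p}\sim\mathcal N(0,\Sigma_\xi)$ are all independent. The student sees $u_{i,p}=Sx_{i,p}$, where $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries. We assume $d\ge C_{\rm amb}M$ for a large constant $C_{\rm amb}$.

**Risk.** Put $H=P^{-1}\sum_{p<P}\mathbb E\,x_{i,p}x_{i,p}^\top$, $G=SHS^\top$ and $\Omega=S\Sigma_\xi S^\top$. The risk of a matrix $B$ is
$$\mathcal L_M(B)=\frac1{2P}\sum_{p<P}\mathbb E\|u_{i,p+1}-Bu_{i,p}\|^2=\tfrac12\operatorname{Tr}\Omega+\tfrac12\|(BS-SA_*)H^{1/2}\|_F^2 .$$
Its minimizer is $B_*=SA_*HS^\top G^{-1}$.

**Safeguarded GD.** Let $\widehat G=n^{-1}\sum_{i,p}u_{i,p}u_{i,p}^\top$ and $\widehat C=n^{-1}\sum_{i,p}u_{i,p+1}u_{i,p}^\top$. Given deterministic steps $0\le\gamma_t\le\gamma$, start at $B_0=0$ and set
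$$B_t=B_{t-1}-\bar\gamma_t(B_{t-1}\widehat G-\widehat C),\qquad \bar\gamma_t=\gamma_t\min\Big\{1,\frac1{2\gamma\|\widehat G\|}\Big\},\qquad t=1,\dots,L.$$
The horizon is $R=\sum_t\gamma_t$. For the warmup–stable–decay schedule of Anonymous (2027), $R\asymp\gamma L$.

### 2.2 Standing assumptions

**Assumption 1 (Power-law lifetimes).** *$A_*$ is symmetric, with eigenvalues $a_j\in(0,1]$ satisfying*
$$\frac{a_j}{1-a_j}\asymp\tau j^{-r},\qquad 0<|r|<\tfrac12,\qquad \tau\ge1 .$$
*For $r<0$ we also allow $\tau=\infty$, which means $A_*=I$.*

The ratio $a_j/(1-a_j)=\sum_{t\ge1}a_j^t$ is the lifetime of mode $j$. The earlier assumption, $a_j\asymp j^{-r}$ and $a_j\le\rho$ for a fixed $\rho<1$, is the case $r>0$, $\tau=1$. For $r>0$ the gap is of order $1/\tau$. For $r<0$ it tends to zero as $d$ grows.

**Assumption 2 (Covariance power laws).** *$\Sigma_\xi$ and $\Sigma_0$ are diagonal in the same eigenbasis, with entries $\sigma_j\asymp j^{-\alpha}$ and $\sigma_{0,j}\asymp j^{-\theta}$. We require $b>1$, where*
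$$b:=\begin{cases}\min\{\alpha,\theta\},& r>0,\\ \alpha+r,& r<0,\ \theta\ge\alpha+r,\\ \theta+r,& r<0,\ \theta<\alpha+r.\end{cases}$$

This condition makes the spectrum of $H$ decay at a summable rate.

**Assumption 3 (Step size).** *$\gamma\le1/\min\{P,\tau\}$.*

This is the natural scale, because $\|G\|$ is of order $\min\{P,\tau\}$.

## 3 Main result

Define $\widehat E=\widehat C-B_*\widehat G$ and the filters
$$\Psi=\prod_{t\le L}(I-\bar\gamma_t\widehat G),\qquad \Phi=\sum_{t\le L}\bar\gamma_t\prod_{s>t}(I-\bar\gamma_s\widehat G).$$
From now on, expectations are over the training trajectories, conditional on $S$. Set
$$\mathrm{Approx}=\mathcal L_M(B_*)-\tfrac12\operatorname{Tr}\Omega,\qquad \mathrm{Bias}=\tfrac12\mathbb E\|B_*\Psi\|_G^2,\qquad \mathrm{Var}=\tfrac12\mathbb E\|\widehat E\Phi\|_G^2 .$$

**Proposition 3.1 (Risk decomposition; Anonymous, 2027).** *We have $B_L-B_*=\widehat E\Phi-B_*\Psi$, and*
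$$\mathrm{Excess}:=\mathbb E\mathcal L_M(B_L)-\tfrac12\operatorname{Tr}\Omega=\mathrm{Approx}+\tfrac12\mathbb E\|\widehat E\Phi-B_*\Psi\|_G^2 .$$

This follows by unrolling the recursion and expanding $\mathcal L_M$ around $B_*$. Neither step uses stability.

The rates are expressed through the following functions of $x\ge1$:
$$\ell(x)=\tau x^{-r},\qquad a(x)=\frac{\ell(x)}{1+\ell(x)},\qquad m(x)=\min\{P,1+\ell(x)\},\qquad w(x)=\max\{x^{-\alpha},x^{-\theta}/P\},$$
$$h(x)=w(x)\,m(x),\qquad \tilde h(x)=w(x)\min\{m(x),n/x\}.$$
Here $w(j)$ is the variance injected into mode $j$ per token, and $m(j)$ is its memory. Their product $h$ is the population spectrum, and $\tilde h$ is the spectrum with truncated memory.

Let $k$ be the largest integer in $[1,M]$ with $R\tilde h(k)\ge1$. It counts the learned modes. Put
$$\lambda=\tilde h(k),\qquad \Lambda=\frac{h(k)}{\lambda}=\max\Big\{1,\frac{k\,m(k)}n\Big\}.$$
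Fix any $\zeta>0$ and define
$$\mathcal A=\sum_{M<j\le d}h(j)\big(a(j)-a(M)\big)^2,\qquad \mathcal B=\frac{k\,a(k)^2h(k)}{(R\lambda)^{\zeta}},\qquad \mathcal V=\Lambda\,\frac kn .$$
If $k<M$ then $R\lambda\asymp1$, so $\zeta$ matters only after the width is saturated.

**Theorem 3.1 (Gap-free scaling law).** *Under Assumptions 1–3 there are constants $c,C_*>0$ such that the following holds with probability at least $1-e^{-cM}$ over $S$. Suppose that*

- **(S1)** $C_*\le k\le n/C_*$;
- **(S2)** $P\ge k^{\alpha-\theta}$ *or* $N\ge C_*k$;
- **(S3)** *if $r>0$, then* $k\min\{P,\tau\}\le n$.

*Then:*

1. $\mathrm{Approx}\asymp\mathcal A$.
2. $\mathrm{Bias}\lesssim\mathcal B$, *and* $\mathrm{Bias}\asymp\mathcal B$ *if $k\le cM$.*
3. $\mathrm{Approx}+\mathrm{Var}\asymp\mathcal A+\mathcal V$. *Moreover* $\mathrm{Var}\asymp\mathcal V$ *if $r>0$, or $\Lambda>1$, or $\mathcal A\le c\mathcal V$.*
4. $\mathrm{Excess}\lesssim\mathcal A+\mathcal B+\mathcal V$. *If $k\le cM$ or $\mathcal B\le c(\mathcal A+\mathcal V)$, then*
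$$\boxed{\ \mathrm{Excess}\asymp\mathcal A+\mathcal B+\mathcal V.\ }$$

When $r<0$ and $\theta\ge\alpha$, the only sample condition is (S1), so $N=1$ is allowed. The boxed law covers the unsaturated range $k\le cM$. It also covers $R\tilde h(M)\ge n^{3/\zeta}$, where $\mathcal B\le\mathcal V/n$.

**Proof sketch.** We divide the data into about $k$ time blocks and subtract the block means. This change has rank at most $k$ and truncates all memory at $n/k$. It gives $\log\det(I+\widehat G/\lambda)\lesssim k$. A Gaussian change of measure then yields the one-sided comparison $G\lesssim\Lambda(\widehat G+\lambda I)$, and a self-normalized martingale bound controls the score. These give the upper bounds.

For the bias lower bound, we show that the iterate has too little Frobenius norm to fit more than $O(k)$ modes. For the variance lower bound, we isolate the innovations of one latent mode. We show that the student fits them on a time subspace of dimension $\asymp k$, built from the other modes. Fitting on that subspace costs $\Lambda$ times more on test data than on training data.

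### 3.1 Interpretations

For $\theta\ge\alpha$ and $k\le cM$, the theorem gives the following orders.

| Teacher | $k$ | $\mathcal B$ | $\mathcal V$ |
|---|---|---|---|
| Fixed gap: $r>0$, $\tau=1$ | $R^{1/\alpha}$ | $k^{1-\alpha-2r}$ | $k/n$ |
| Small gap: $r>0$, $k^r\le\tau\le P$ | $(\tau R)^{1/(\alpha+r)}$ | $\tau k^{1-\alpha-r}$ | $k/n$ |
| Long memory: $r=-\nu<0$, $\tau=1$, $P\ge k^\nu$ | $\min\{R^{1/(\alpha-\nu)},(nR)^{1/(\alpha+1)}\}$ | $k^{1-\alpha+\nu}$ | $k/n+k^{2+\nu}/n^2$ |
| Random walk: $A_*=I$ | $\min\{(PR)^{1/\alpha},(nR)^{1/(\alpha+1)}\}$ | $Pk^{1-\alpha}$ | $k/n+k^2/(N^2P)$ |

**The fixed-gap case.** For $r>0$, $\tau=1$ and general $\theta$, we have $h\asymp w$. Hence $\mathcal A\asymp M^{1-2r}w(M)$, $\mathcal B\asymp k^{1-2r}w(k)$ and $\mathcal V\asymp k/n$, with $k\asymp\max\{R^{1/\alpha},(R/P)^{1/\theta}\}$. These are the rates in both regimes of Theorem 3.1 of Anonymous (2027). Once $R$ exceeds a constant, the hypotheses of that theorem imply (S1)–(S3) and $k\le cM$.

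**The few-trajectory regime.** The data contain about $n/m(k)$ independent stretches of mode $k$. When this number is below $k$, we have $\Lambda>1$. The number of modes learned by time $R$ then depends on the sample size, and the variance exceeds $k/n$ by the factor $\Lambda$. Under (S1), this cannot happen with a fixed gap.

### 3.2 Token-optimal allocation

Take $\tau=1$ and $r=-\nu<0$, and start every trajectory at stationarity. Then $\theta=\alpha-\nu$, and Assumption 2 reduces to $\theta>1$. The risk $\mathcal L_M$ does not depend on $P$, so all divisions of the tokens are compared on the same task.

**Corollary 3.1 (Stationary long memory).** *Let $n$ be large, and let $C$ and $R_0$ be large constants.*

**Wide students.** *Let $Cn^{1/\theta}\le M\le n/C_*$. If $N\ge C_*M$, then*
$$\inf_{R\ge R_0}\mathrm{Excess}\asymp n^{-(\theta-1)/\theta}.$$
*If $P\ge M^\nu$, and in particular if $N=1$, then*
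$$\inf_{R\ge R_0}\mathrm{Excess}\asymp\begin{cases}n^{-(\theta-1)/\theta},&\theta\ge1+\nu,\\ n^{-2(\theta-1)/(\theta+\nu+1)},&\theta<1+\nu.\end{cases}$$

**Narrow students.** *Fix $\epsilon>0$, on which the constants may depend. If $M\asymp n^{1/(\theta+2\nu)}$ and $R\ge n^\epsilon M^\theta$, then $\mathrm{Excess}\asymp n^{-1+1/(\theta+2\nu)}$ for every division $n=NP$.*

The summed autocovariance is $\sum_{t\ge0}\mathbb E\langle x_0,x_t\rangle\asymp\sum_{j\le d}j^{\nu-\theta}$. It grows polynomially in $d$ exactly when $\theta<1+\nu$. **In that range, a wide student achieves a strictly better exponent from many short sequences than from one long sequence.** A narrow student trained past saturation improves on both rates.

## 4 Related work

**Solvable scaling-law models.** The head–tail analysis of Gaussian sketches is due to Lin et al. (2024). Our model and risk decomposition come from Anonymous (2027). We also adapt that paper's two-block approximation argument and its bound on $\|B_*\|$.

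Chen et al. (2026) allow general step schedules and prove total-risk bounds for a fixed gap. Their sample condition requires at least $n\gtrsim(1-\rho)^{-2}k(M/k)^{1-2r}\log^2R$. For $\theta\ge\alpha$, their stationary excess risk is comparable to ours, and we need only $n\gtrsim k$. For $\theta<\alpha$, their evaluation distribution differs from the training distribution. We do not study that shift.

**Learning from multiple trajectories.** Simchowitz et al. (2018) analyzed least squares without mixing, and Ziemann (2022) gave Laplace-transform bounds for causal Gaussian processes. Tu et al. (2024) showed that well-specified regression on $D$-dimensional marginally stable covariates has worst-case risk $D^2/(N^2P)$, up to logarithms, when $N\lesssim D$. Our random-walk variance has this form with $D$ replaced by $k$. It holds without logarithms, for a fixed teacher and for early-stopped GD.

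Atanasov et al. (2024) and Moniri & Hassani (2024) give asymptotic ridge risks for correlated samples with separable space–time covariance. In our model each mode has its own time scale, and the labels are the future inputs.

**Tools.** Change-of-measure bounds for the lower tail of a sample covariance go back to Oliveira (2016) and Mourtada (2022). A Gaussian comparison with a log-determinant cost also appears in Jiang et al. (2026). Our score bound uses the method of mixtures, as in Abbasi-Yadkori et al. (2011).

## 5 Conclusion

The linear RNN scaling law extends beyond uniform stability once the population spectrum is replaced by $\tilde h$ in the cutoff and the variance is multiplied by $\Lambda$.

Some cases remain open. The total-risk lower bound is not proved throughout the transition window $1\lesssim R\tilde h(M)\le n^{3/\zeta}$. Condition (S2) excludes initialization-dominated data with few trajectories, and (S3) excludes very slow leading modes with few trajectories when $r>0$. We also do not treat $|r|\ge1/2$ or the interpolation range $k\gtrsim n$.

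---

# Supplementary Material

## A Preliminaries

### A.1 Identities and conventions

Throughout, we assume (S1)–(S3) and fix a sketch in the event of Lemma E.1. By rotational invariance, we take $A:=A_*$ diagonal. The columns of $S$ are $s_j$. The subscripts $\rm h$ and $\rm t$ denote the indices $j\le M_0:=\lfloor M/4\rfloor$ and $j>M_0$. We write
$$V=\widehat G+\lambda I,\qquad \hat\mu_j=\mu_j(\widehat G),\qquad \mathcal J=\log\det(I+\widehat G/\lambda).$$

**Data matrices.** Let $X_j,\Xi_j\in\mathbb R^n$ list the $j$-th coordinates of $x_{i,p}$ and $\xi_{i,p+1}$ over $i\le N$ and $p<P$. The pairs $(X_j,\Xi_j)$ are independent across $j$. They form the rows of matrices $X$ and $\Xi$. Put $U=SX$ and $U_{>i}=\sum_{j>i}s_jX_j^\top$.

We have $X_j=F_j\Xi_j+X_j^0$. Here $F_j$ is block diagonal with $N$ blocks $(a_j^{p-1-p'}\mathbf 1_{p'<p})_{p,p'}$, and $X_j^0$ is the independent contribution of the initial states. Let $K_j=\operatorname{Cov}(X_j)$.

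Assumption 1 gives $a_j\asymp a(j)$ and $1-a_j\asymp1-a(j)$. Also $\sum_{t<p}a_j^{2t}\asymp\min\{p,1+\ell(j)\}$ and $\|F_j\|\lesssim m(j)$. Therefore
$$h_j:=H_{jj}=\operatorname{Tr}K_j/n\asymp h(j),\qquad \|K_j\|\lesssim(\sigma_j+\sigma_{0,j})\,m(j)^2. \tag{1}$$
The matrix $D=SA-B_*S$, with columns $D_j$, satisfies
$$DHS^\top=0,\qquad \sum_jh_j\|D_j\|^2=2\,\mathrm{Approx},\qquad \widehat E=(S\Xi+DX)U^\top/n. \tag{2}$$

**Regular profiles.** Call a positive function $t$ *regular* if $x^bt(x)$ is nonincreasing and $x^{\max\{\alpha,\theta\}+1}t(x)$ is nondecreasing. Then $\sum_{j>i}t(j)\lesssim i\,t(i)$.

Logarithmic differentiation shows that $x^{-\alpha}$, $w$, $h$, $\tilde h$ and $w\min\{m,T\}$ are regular, for every $T>0$. The case $r<0$, $\theta\ge\alpha+r$ needs one observation. Wherever $w(x)>x^{-\alpha}$, we have $\ell(x)\ge x^{\alpha-\theta}>P$, so $m$ is constant there.

The definitions give $m(x)(1-a(x))\le1$ and $a(x)\le2a(y)$ for $x\ge y$. They also give $a(x)/a(y)\le\max\{x/y,y/x\}^{|r|}$. Hence
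$$\sum_{j\le k}a(j)^2\lesssim k\,a(k)^2,\qquad \mathcal A\lesssim M\,a(M)^2h(M). \tag{3}$$
If $r<0$, then $a\ge1/2$ and $0\le a(j)-a(M)\le1/m(M)$ for $j>M$. Thus
$$\mathcal A\lesssim Mw(M)/m(M)\le M^{1-b}/m(M)\qquad(r<0). \tag{4}$$
If $r>0$, then (S3) gives $m(j)\le2n/k$ for all $j$, so $\Lambda\le2$. Using (3) for $r>0$, and (4) with $w(k)\le\lambda$ for $r<0$, we get
$$\mathcal A\lesssim k\,a(k)^2\lambda. \tag{5}$$

**Random factors.** The letter $Z$ denotes a nonnegative random variable, possibly different at each occurrence, with $\mathbb EZ^p\lesssim1$. The order $p$ can be any prescribed number, provided $C_*$ is large enough. Only finitely many orders are used, depending on $\zeta$. By Hölder's inequality, products and fixed powers of such variables are again of this type.

Gaussian hypercontractivity says that all $L^p$ norms, $p<\infty$, of Gaussian polynomials of bounded degree are equivalent (Janson, 1997, Chapter 5). So a nonnegative Gaussian polynomial of degree at most four is at most $Z$ times its mean.

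Finally, define the misspecification level
$$\mathcal M=\begin{cases}\mathcal A,& r<0\text{ and }\Lambda=1,\\ \min\{\mathcal A,\ M^{1-b}k/n\},&\text{otherwise.}\end{cases}$$

### A.2 Proof of Theorem 3.1

Part 1 is proved in Appendix B and part 2 in Appendix C.

Appendix D shows that $\mathrm{Var}\lesssim\mathcal V+\Lambda\mathcal M$, and that $\mathrm{Var}\gtrsim\mathcal V$ if $\mathcal M\le c_1k/n$. Since $M\ge C_*$, this last condition holds in each of the three cases listed in part 3. In the remaining case, $\Lambda=1$ and $\mathrm{Var}\lesssim\mathcal V+\mathcal A\asymp\mathrm{Approx}$. This proves part 3 and the upper bound in part 4.

For the lower bound, Proposition 3.1 gives
$$\mathrm{Excess}\ge\mathrm{Approx}+\tfrac12\mathrm{Var}-\mathrm{Bias}\ge c'(\mathcal A+\mathcal V)-C\mathcal B .$$
This suffices when $\mathcal B\le c_2(\mathcal A+\mathcal V)$, where $c_2=c'/(2C)$.

Otherwise, taking $c\le c_2$, we have $k\le cM$ and $\mathcal A+\mathcal V\lesssim\mathcal B$. In particular $k/n\lesssim ka(k)^2\lambda$. Lemmas E.7 and E.8, together with (5), give
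$$\|\widehat E\Phi\|_F^2\le Z\lambda^{-1}(k/n+\mathcal A)\le Zka(k)^2 .$$
Combining this with (7) below, the iterate $B_L=B_*(I-\Psi)+\widehat E\Phi$ satisfies $\|B_L\|_F^2\le Zka(k)^2$. By Markov's inequality, Lemma C.1 applies to $B_L$ with probability at least $1/2$, provided $c$ is small. Hence $\mathrm{Excess}\gtrsim\mathcal B\gtrsim\mathcal A+\mathcal B+\mathcal V$. ∎

### A.3 Proof of Corollary 3.1

Here $h(x)\asymp x^{-\theta}$, $a\asymp1$ and $\mathcal A\asymp M^{1-\theta-2\nu}$. Either hypothesis, $N\ge C_*M$ or $P\ge M^\nu$, implies (S2). On $[1,M]$, the first gives $\tilde h=h$. The second gives $\tilde h(x)\asymp\min\{x^{-\theta},nx^{-\theta-\nu-1}\}$.

For wide students, $R\ge R_0$ and $M\le n/C_*$ give (S1). If $k>cM$, then $\mathcal B/\mathcal V\lesssim nk^{-\theta}\le(cC)^{-\theta}$, which is small for large $C$. So the boxed law holds for every $R\ge R_0$. It reads
$$\mathrm{Excess}\asymp k^{1-\theta}+\mathcal V,\qquad \mathcal V\asymp \frac{k^{1-\theta}}{n\tilde h(k)}.$$
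The first term decreases in $k$ and $\mathcal V$ increases, so the optimal order is attained where $n\tilde h(k)\asymp1$. This means $k\asymp n^{1/\theta}$ in the first case and $k\asymp\min\{n^{1/\theta},n^{2/(\theta+\nu+1)}\}$ in the second.

For narrow students, $M^{1+\nu}=o(n)$. Hence (S2) holds for every division, $k=M$ and $\Lambda=1$. With $\zeta=1/\epsilon$ we have $\mathcal B\lesssim M^{1-\theta}/n=o(\mathcal V)$. Thus $\mathrm{Excess}\asymp M^{1-\theta-2\nu}+M/n$. ∎

## B Approximation error

If $\tau=\infty$, both $\mathrm{Approx}$ and $\mathcal A$ vanish. Otherwise define
$$\delta(x)=\frac{\max\{\ell(x),\ell(M)\}}{(1+\ell(x))(1+\ell(M))},\qquad \mathcal A'=\sum_{M<j\le d}h(j)\delta(j)^2 .$$
Then $|a_j-a(M)|\lesssim\delta(j)$ for all $j$, and $\delta(x)/\delta(y)\le\max\{x/y,y/x\}^{|r|}$. For $j\ge M$ we have $|a(j)-a(M)|=\delta(j)\big(1-(M/j)^{|r|}\big)$. Consequently $\mathcal A\asymp\mathcal A'\gtrsim Mh(M)\delta(M)^2$.

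### B.1 Approximation upper bound

Take
$$B=a(M)I+S_{\rm h}\big(A_{\rm h}-a(M)I\big)(S_{\rm h}^\top S_{\rm h})^{-1}S_{\rm h}^\top .$$
Then $Bs_j=a_js_j$ for $j\le M_0$. Since $2|r|<1$,
$$\|B-a(M)I\|_F^2\lesssim\sum_{j\le M}\delta(j)^2\lesssim M\delta(M)^2 .$$
By Lemma E.1,
$$2\,\mathrm{Approx}\le\sum_{j>M_0}h_j\|(B-a_jI)s_j\|^2\lesssim h(M)\,M\delta(M)^2+\sum_{j>M_0}h(j)\delta(j)^2\|s_j\|^2\lesssim\mathcal A'.\qquad∎$$

### B.2 Approximation lower bound

Fix any $B$. Consider the dyadic values $i=4M,8M,\dots$ with $2i\le d$, and put
$$\varrho_i^2=\frac1i\sum_{i<j\le2i}\|(B-a_jI)s_j\|^2 .$$
Lemma E.1 gives $\|BS_{(i,2i]}\|_F^2\asymp i\|B\|_F^2/M$ and $\sum_{i<j\le2i}a_j^2\|s_j\|^2\asymp i\,a(i)^2$. By the triangle inequality,
$$a(i)\lesssim\|B\|_F/\sqrt M+\varrho_i,\qquad \|B\|_F/\sqrt M\lesssim a(i)+\varrho_i .$$
The same argument applies to $I-B$ and $1-a$. So for any two dyadic values $i,i'$,
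$$a(i)\le C\big(a(i')+\varrho_i+\varrho_{i'}\big),\qquad 1-a(i')\le C\big(1-a(i)+\varrho_i+\varrho_{i'}\big). \tag{6}$$
Suppose that
$$\frac{\ell(i)}{\ell(i')}=\frac{a(i)}{a(i')}\cdot\frac{1-a(i')}{1-a(i)}\ge4C^2 .$$
Then one of the two factors is at least $2C$, and (6) yields $\varrho_i+\varrho_{i'}\gtrsim a(i)(1-a(i'))$.

Apply this to the pair $\{4M,i\}$, ordered according to the sign of $r$. We obtain $\varrho_i+\varrho_{4M}\gtrsim\delta(i)$ for all dyadic $i\ge C'M$. Since the dyadic sum satisfies $\sum_i ih(i)\lesssim Mh(M)$,
$$\sum_jh_j\|(B-a_jI)s_j\|^2\gtrsim\sum_i ih(i)(\varrho_i^2+\varrho_{4M}^2)\gtrsim\sum_{i\ge C'M}ih(i)\delta(i)^2\gtrsim\mathcal A'.$$
In the last step, only a bounded number of dyadic blocks are omitted at either end. Each contributes at most a constant times a retained block, because $d\ge C_{\rm amb}M$. ∎

## C Bias bound

### C.1 GD-bias upper bound

Since $\|\Psi\|\le1$, we have $\mu_j(\Psi G\Psi)\le\mu_j(G)\lesssim h(j)$. Lemmas E.6 and E.7 also give
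$$\Psi G\Psi\preceq Z\Lambda V\Psi^2\preceq Zh(k)(R\lambda)^{-\zeta}I .$$
By von Neumann's trace inequality and Lemma E.2,
$$\|B_*\Psi\|_G^2\le\sum_{j\le M}\mu_j(B_*^\top B_*)\,\mu_j(\Psi G\Psi)\lesssim \frac{Zh(k)}{(R\lambda)^\zeta}\sum_{j\le k}a(j)^2+\sum_{k<j\le M}a(j)^2h(j).$$
The last sum is empty if $k=M$. Otherwise it is $O(ka(k)^2h(k))$, and $R\lambda\asymp1$. By (3), $\mathrm{Bias}\lesssim\mathcal B$. ∎

### C.2 GD-bias lower bound

**Lemma C.1 (Predictors of small norm).** *For every $K$ there is $c_K>0$ with the following property. If $k\le c_KM$ and $\|B\|_F^2\le Kka(k)^2$, then $\|B-B_*\|_G^2\ge c_Kka(k)^2h(k)$.*

*Proof.* Let $i=K'k\le M_0$ for a large integer $K'$. Then
$$\|S_{\le i}A_{\le i}\|_F^2\gtrsim i\,a(i)^2\ge (K')^{1-2|r|}ka(k)^2,\qquad \|BS_{\le i}\|_F^2\le9Kka(k)^2 .$$
Choosing $K'$ large in terms of $K$ gives $\|(BS-SA)H^{1/2}\|_F^2\gtrsim ka(k)^2h(K'k)$. The left side equals $\|B-B_*\|_G^2+2\,\mathrm{Approx}$. By (3) and Appendix B, $\mathrm{Approx}\lesssim(k/M)^{b-1}ka(k)^2h(k)$, which is negligible for small $c_K$. ∎

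We have $0\preceq I-\Psi\preceq I$ and, by Lemma E.7, $I-\Psi=\widehat G\Phi\preceq Z\widehat GV^{-1}$. Lemma E.5 gives $\operatorname{Tr}(\widehat GV^{-1})\le\mathcal J\le Zk$. By von Neumann's inequality and Lemma E.2,
$$\|B_*(I-\Psi)\|_F^2\lesssim\sum_{j\le k}a(j)^2+a(k)^2\operatorname{Tr}(I-\Psi)\le Zka(k)^2. \tag{7}$$
With probability at least $1/2$, Lemma C.1 therefore applies to $B=B_*(I-\Psi)$. Since $B-B_*=-B_*\Psi$, we get $\mathrm{Bias}\gtrsim\mathcal B$ for $k\le cM$. ∎

## D Variance bound

### D.1 GD-variance upper bound

Lemmas E.6 and E.7 give $\Phi G\Phi\preceq Z\Lambda V^{-1}$. By Lemma E.8,
$$\|\widehat E\Phi\|_G^2\le Z\Lambda\|\widehat EV^{-1/2}\|_F^2\le Z\Lambda(k/n+\mathcal M).$$
Hence $\mathrm{Var}\lesssim\mathcal V+\Lambda\mathcal M$. ∎

### D.2 GD-variance lower bound

**Proposition D.1.** *There is $c_1>0$ such that $\mathrm{Var}\gtrsim\mathcal V$ whenever $\mathcal M\le c_1k/n$.*

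*Proof.* We use small constants $c_0,\eta,\varepsilon$ and a mode index $o$. They are fixed in the order $c_0,\eta,o,\varepsilon$. Afterwards $c_1$ is taken small and $C_*$ large. Until the final step, implicit constants and the moments of $Z$ do not depend on these choices.

Put $l=\lfloor\eta k\rfloor$. The index $o$ is chosen according to three cases.

- **(a)** If $r>0$ or $l<N$, take $o=1$. Here $\Lambda\le1/\eta$.
- **(b)** If $r<0$, $l\ge N$ and $k\tau\le c_0n$, take $o=1$.
- **(c)** If $r<0$, $l\ge N$ and $k\tau>c_0n$, then $1-a_j\lesssim j^rk/(c_0n)$. Take $o$, depending only on $c_0$ and $\eta$, with $1-a_o\le\eta^3k/n$.

We may assume $o\le l$, $l\ge\eta k/2$ and $5l\le M_0$. Write $\sigma=\sigma_o$.

**Step 1: one output direction.** Let $\phi$ be the normalized component of $s_o$ orthogonal to $s_1,\dots,s_{o-1}$. Lemma E.1 gives $\phi^\top s_o\ge1/4$ and $\phi^\top\Omega\phi\lesssim\sigma$. Define
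$$z=(S\Xi+DX)^\top\phi,\qquad f=\Phi\widehat E^\top\phi=\Phi Uz/n .$$
Then $2\,\mathrm{Var}\ge\mathbb E\|f\|_G^2$ and $U(z-U^\top f)=n\Psi\widehat E^\top\phi$. For $c_1\le\sigma$, Lemmas E.7 and E.8 give
$$\|f\|_V^2\le Z\sigma k/n,\qquad \|U(z-U^\top f)\|^2\le Z\,n\lambda\sigma k. \tag{8}$$

**Step 2: a time subspace independent of mode $o$.** Let $\mathcal F$ be generated by $(X_j,\Xi_j)_{j\ne o}$. With $Q_l$ from Lemma E.4, put
$$U'=U-s_oX_o^\top,\qquad G_\varepsilon=G+\varepsilon h(k)I,\qquad W=G_\varepsilon^{-1/2}U_{>l}Q_l .$$
Let $U''$ be $U$ with its columns projected onto $s_o^\perp$. The matrices $U'$, $U''$ and $W$ are $\mathcal F$-measurable.

Inside the span of the top $4l$ right singular vectors of $U''$, impose three conditions on a vector $t$:

- $Q_lt=t$;
- $t\perp X_j$ for all $j\le l$ with $j\ne o$;
- $t$ is orthogonal to the top $l$ right singular vectors of $W$.

Each condition has codimension at most $l$. So we can choose an $\mathcal F$-measurable $l$-dimensional subspace of solutions. Let $\Pi$ be the projection onto it.

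**Step 3: the fitting identity.** Write $z=(\phi^\top s_o)\Xi_o+(\phi^\top D_o)X_o+z'$, where $z'$ is $\mathcal F$-measurable. Then
$$(\phi^\top s_o)\Xi_o+z'=(z-U^\top f)+U'^\top f-(\phi^\top D_o)X_o+(s_o^\top f)X_o. \tag{9}$$
Given $\mathcal F$, we have $\Pi\Xi_o\sim\mathcal N(0,\sigma\Pi)$. By Chebyshev's inequality and symmetry, for large $l$ the event
$$\|\Pi\Xi_o\|^2\ge\sigma l/2,\qquad \langle\Pi\Xi_o,z'\rangle\ge0$$
has probability at least $1/3$.

We intersect it with a second event, on which every $Z$ used here is bounded by a constant, and every nonnegative quantity whose mean is estimated below is at most a constant times that estimate. There are finitely many such quantities, so Markov's inequality gives the second event probability at least $5/6$. The intersection has probability at least $1/6$, and we work on it.

Pairing (9) with $\Pi\Xi_o/\|\Pi\Xi_o\|$ gives
$$\sqrt{\sigma l}\lesssim T_1+T_2+T_3+T_4, \tag{10}$$
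where
$$T_1=\|\Pi(z-U^\top f)\|,\quad T_2=\|\Pi U'^\top f\|,\quad T_3=\|D_o\|\|\Pi X_o\|,\quad T_4=|s_o^\top f|\frac{|\langle\Pi\Xi_o,X_o\rangle|}{\|\Pi\Xi_o\|}.$$

**Step 4: the terms $T_1,T_2,T_3$.** By Lemma E.1 and regularity, the matrix $\Gamma$ of Lemma E.6 satisfies
$$\mu_{5l}(\Gamma)\gtrsim w(5l)\min\{m(5l),n/k\}\gtrsim\eta^{-b}\lambda .$$
Since $\Gamma\preceq ZV$, we get $\hat\mu_{5l}\gtrsim\eta^{-b}\lambda$ for small $\eta$. By interlacing, every unit vector in the range of $\Pi$ equals $U^\top v$ for some $v$ with $\|v\|^2\le1/(n\hat\mu_{5l})$. Thus (8) gives
$$T_1^2\lesssim\eta^b\sigma k\lesssim\eta^{b-1}\sigma l .$$

For $t$ in the range of $\Pi$, we have $U't=G_\varepsilon^{1/2}Wt$ and $\|Wt\|^2\le\|W\|_F^2\|t\|^2/l$. For $j>l$, Lemma E.4 gives
$$\operatorname{Tr}(Q_lK_j)\lesssim\frac{nh_j}{\max\{1,lm(j)/n\}}\lesssim\frac{nh_j}{\eta^2\Lambda}.$$
The last step uses $m(j)\ge m(l)\ge(l/k)m(k)$ if $r<0$, and $\Lambda\le2$ if $r>0$. Since $\mu_j(G)\lesssim h(k)(k/j)^b$ for $j\ge k$, we have $\operatorname{Tr}(GG_\varepsilon^{-1})\lesssim k\varepsilon^{-1/b}$. Hence $\mathbb E\|W\|_F^2\lesssim\eta^{-2}\varepsilon^{-1/b}nk/\Lambda$. Using $h(k)=\Lambda\lambda$ and (8),
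$$T_2^2\le\frac{\|W\|_F^2}{l}\|f\|_{G_\varepsilon}^2\lesssim\eta^{-3}\varepsilon^{-1/b}\,\frac n\Lambda\|f\|_G^2+\eta^{-3}\varepsilon^{1-1/b}\sigma k .$$

Finally, $\mathbb E\|\Pi X_o\|^2\le l\|K_o\|$. So Lemma E.3 gives $T_3^2\lesssim l\,o^\alpha M^{1-b}$.

**Step 5: the term $T_4$.** In case (a), $\mathbb E\|X_1\|^2=nh_1$, so
$$T_4^2\le(s_1^\top f)^2\|X_1\|^2\lesssim nh_1(s_1^\top f)^2\le\eta^{-1}\frac n\Lambda\|f\|_G^2 .$$
In cases (b) and (c), $\Gamma\preceq ZV$ and (8) give
$$(s_o^\top f)^2\lesssim\frac{k}{n\min\{m(o),n/k\}}. \tag{11}$$
In case (b), $m(1)\le2c_0n/k$ and $\|\Pi X_1\|^2\lesssim l\,m(1)^2$. Hence $T_4^2\lesssim c_0\sigma l$.

In case (c), both $P=n/N$ and $1/(1-a_o)$ are at least $n/k$. So (11) gives $|s_o^\top f|\lesssim k/n$. Given $\mathcal F$, the variable $\langle\Pi\Xi_o,X_o\rangle$ has mean $\sigma\operatorname{Tr}(\Pi F_o)$. Its conditional variance is at most
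$$2\sigma^2\|\Pi F_o\|_F^2+\sigma\,\mathbb E\big[\|\Pi X_o^0\|^2\mid\mathcal F\big]\le2\sigma\operatorname{Tr}(Q_lK_o)\lesssim\sigma n^2/l .$$
To bound the mean, use the identity
$$a_o(F_o+F_o^\top)=\mathsf R-I,\qquad \mathsf R:=I_N\otimes\big(a_o^{|p-p'|}\big)_{p,p'}\succeq0 .$$
A time block of length $T$ contributes $T^{-1}\sum_{p,p'}(1-a_o^{|p-p'|})\le T^2(1-a_o)$ to $\operatorname{Tr}(Q_l\mathsf R)$. All blocks have length at most $3n/l$. Since $a_o\ge1/2$ and $\Pi\preceq Q_l$,
$$|\operatorname{Tr}(\Pi F_o)|\le l+3n^2(1-a_o)/l .$$
Combining these bounds gives $T_4\lesssim(k/n+\eta)\sqrt{\sigma l}+1/\eta$.

**Step 6: conclusion.** Choose the constants in the stated order. Every term in Steps 4 and 5 that does not contain $\|f\|_G$ can then be absorbed into the left side of (10). What remains is $k\lesssim(n/\Lambda)\|f\|_G^2$, on an event of probability at least $1/6$. ∎

## E Auxiliary lemmas

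**Lemma E.1 (Sketch event).** *With probability at least $1-e^{-cM}$,*
$$S_{\rm h}^\top S_{\rm h}\succeq\tfrac1{16}I,\qquad \|S_{\le i}\|^2\le\tfrac{9i}M\ \ (M\le i\le d),\qquad S_{(i,2i]}S_{(i,2i]}^\top\succeq\tfrac i{16M}I\ \ (4M\le i\le d/2).$$
*On this event, for regular $t$ and $1\le i\le M$,*
$$\Big\|\sum_{j\ge i}t(j)s_js_j^\top\Big\|\lesssim t(i),\qquad \sum_{j\ge i}t(j)\|s_j\|^2\lesssim i\,t(i).$$
*In particular $\mu_j(G)\lesssim h(j)$, $G\succeq ch(M)I$ and $\operatorname{Tr}\Omega\lesssim1$. If a positive function $t$ varies by a bounded factor on every interval $[x,2x]$, then $\sum_{j>M_0}t(j)\|s_j\|^2\lesssim\sum_{M<j\le d}t(j)$.*

*Proof.* The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+u$ of $\sqrt p$, with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Use $u=\sqrt M/4$, $u=\sqrt i$ and $u=\sqrt i/4$ for the three statements, and sum over $i$.

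For the consequences, split the indices into $[1,M]$ and the blocks $(2^pM,2^{p+1}M]$. On $[1,M]$, the squared operator norm is at most $9$. On the $p$-th block, the squared operator norm is $O(2^p)$ and the squared Frobenius norm is $O(2^pM)$. For regular $t$, the resulting geometric series converge because $b>1$. For the last claim, an incomplete final block is compared with the preceding one. The lower bound on $G$ uses the block $(4M,8M]$. ∎

**Lemma E.2 (Population predictor).** *We have $\mu_j(B_*^\top B_*)\lesssim a(j)^2$. If $r>0$, then $\|I-B_*\|\lesssim1/m(M)$.*

*Proof.* Write $G=G_{\rm h}+G_{\rm t}$. Lemma E.1 gives
$$\|H_{\rm h}S_{\rm h}^\top G^{-1}\|\le4\|G_{\rm h}G^{-1}\|\le4\big(1+\|G_{\rm t}\|\|G^{-1}\|\big)\lesssim1 .$$
So for every diagonal $\Delta\succeq0$,
$$\|S\Delta HS^\top G^{-1}\|\lesssim\|\Delta_{\rm h}\|+\|S_{\rm t}\Delta_{\rm t}H_{\rm t}S_{\rm t}^\top\|/h(M)\lesssim\|\Delta\| .$$
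For the first claim, let $\Delta$ be $A$ with its first $j-1$ entries set to zero. This changes $B_*$ by a matrix of rank less than $j$. For the second, take $\Delta=I-A$. Then $\|\Delta_{\rm h}\|\lesssim1/m(M)$ and $(1-a_j)h_j\lesssim w(j)$. ∎

**Lemma E.3 (Residual columns).** *For $j\le M$, $\|K_j\|\|D_j\|^2\lesssim j^\alpha M^{1-b}$. If $r>0$, then $\sum_{j\le d}\|K_j\|\|D_j\|^2\lesssim M^{1-b}$.*

*Proof.* For $r<0$, (1), (2) and Appendix B give $\|K_j\|\|D_j\|^2\lesssim m(j)\mathcal A/w(j)$. Now apply (4) and $m(j)\le m(M)$.

For $r>0$, it suffices by (1) to bound $\sum_jj^{-b}m(j)^2\|D_j\|^2$. Write $D=(I-B_*)S-S(I-A)$. For $j>M_0$, Lemma E.2 gives $m(j)\|D_j\|\lesssim\|s_j\|$. So the tail contributes $O(M^{1-b})$.

The same expression for $D$ gives $\|D_{\rm t}H_{\rm t}S_{\rm t}^\top\|\lesssim w(M)$. Since $DHS^\top=0$,
$$\|D_{\rm h}H_{\rm h}\|_F^2\le16\|D_{\rm t}H_{\rm t}S_{\rm t}^\top\|_F^2\lesssim Mw(M)^2 .$$
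The function $x^{-b}/w(x)^2$ is nondecreasing. So the head contributes at most a constant times $M^{-b}w(M)^{-2}\|D_{\rm h}H_{\rm h}\|_F^2\lesssim M^{1-b}$. ∎

**Lemma E.4 (Truncating memory).** *For each $1\le i\le n$ there is a deterministic orthogonal projection $Q_i$ on $\mathbb R^n$, with $\operatorname{rank}(I-Q_i)\le i$, such that for all $j$,*
$$\operatorname{Tr}(Q_iK_j)\lesssim n\,w(j)\min\{m(j),n/i\}.$$

*Proof.* The bound with $m(j)$ holds for any projection, by (1). If $i<N$, take $Q_i=I$, since $m(j)\le P<n/i$.

Otherwise, cut each trajectory into $\lfloor i/N\rfloor$ intervals of length at most $T=3n/i$. Let $Q_i$ subtract the mean on each interval. Subtracting the first entry of each interval instead can only increase the norm, so we bound that quantity.

For the innovation part, an increment over $t$ steps has variance at most
$$t\sigma_j+\frac{(1-a_j^t)^2}{1-a_j^2}\sigma_j\le2t\sigma_j,$$
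where the second term is absent if $a_j=1$. For the initial part, the total decrease of $a_j^p$ along a trajectory is at most one. So this part contributes at most $T\sigma_{0,j}$ per trajectory. Hence $\operatorname{Tr}(Q_iK_j)\le2nT\sigma_j+NT\sigma_{0,j}\lesssim nTw(j)$. ∎

**Lemma E.5 (Log-determinant).** *$\mathbb E\exp(c\mathcal J/k)\lesssim1$ for some $c>0$.*

*Proof.* For $i\le k$, put $Y_i=\|U_{>i}Q_i\|_F^2/n$. Lemmas E.1 and E.4 give $\mathbb EY_i\lesssim i\tilde h(i)$. The matrix $U-U_{>i}Q_i$ has rank at most $2i$. Therefore $\sum_{j>2i}\hat\mu_j\le Y_i$ and $\hat\mu_{3i}\le Y_i/i$, with the convention $\hat\mu_j=0$ for $j>M$.

Thus, for $j\le2k$, we have $\hat\mu_j\le\tilde h(j)Y_j'$, where $Y'_j$ is a nonnegative Gaussian quadratic form of bounded mean. For $j\le2$ this uses $\hat\mu_j\le\operatorname{Tr}\widehat G$ and $\tilde h(1)=h(1)$. It follows that
$$\mathcal J\le\sum_{j\le2k}\log\big(1+\tilde h(j)/\lambda\big)+Y,\qquad Y:=\sum_{j\le2k}Y_j'+Y_k/\lambda .$$
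The deterministic sum is $O(k)$, because $\tilde h(j)/\lambda\le(2k/j)^C$. The variable $Y$ is a nonnegative Gaussian quadratic form with $\mathbb EY\lesssim k$. The ratio $Y/\mathbb EY$ is a convex combination of $\chi_1^2$ variables, so Jensen's inequality gives $\mathbb E\exp(Y/(4\mathbb EY))\le\sqrt2$. ∎

**Lemma E.6 (One-sided covariance comparison).** *Let $\Gamma=\sum_{j\le8k}w(j)\min\{m(j),n/k\}s_js_j^\top$. Then*
$$\Gamma\preceq ZV,\qquad G\preceq Z\Lambda V.$$
*If $k=M$, then also $\lambda\le Z\hat\mu_M$.*

*Proof.* Let $q=2\kappa k$, where the integer $\kappa$ is large in terms of the required moment order. Take $C_*\ge8\kappa$, so that $q\le n/4$.

**Step 1: a fixed direction.** We claim that for every $v\in\mathbb R^M$,
$$\mathbb E\exp(-v^\top\widehat Gv/2)\le(1+c\,v^\top\Gamma v/q)^{-q/2}. \tag{12}$$
The left side equals $\prod_i(1+t_i)^{-1/2}$, where $t_1\ge t_2\ge\cdots$ are the eigenvalues of $n^{-1}\sum_j(s_j^\top v)^2K_j$.

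Suppose first that $N\ge C_*k$. The $N$ trajectories have identical covariance blocks, so
$$\prod_i(1+t_i)\ge(1+v^\top Gv/N)^N\ge(1+v^\top Gv/q)^q .$$
Since $G\succeq c\Gamma$, (12) follows.

Otherwise, (S2) gives $w(j)\lesssim\sigma_j$ for $j\le8k$. Let $J$ be the lower shift on $\mathbb R^{P-1}$, and put $\mathsf L=2I-J-J^\top$. The eigenvalues of $\mathsf L$ are $4\sin^2(\pi p/2P)$ for $1\le p<P$. On positions $1,\dots,P-1$ of one trajectory, the covariance of mode $j$ dominates
$$\sigma_j\big[(I-a_jJ)^\top(I-a_jJ)\big]^{-1}\succeq\tfrac12\sigma_j\big[\mathsf L+(1-a_j)^2I\big]^{-1}.$$
These lower bounds are all decreasing functions of the same matrix $\mathsf L$. Also $\lceil i/N\rceil/P\le i/n+1/P$. By interlacing,
$$t_i\gtrsim\frac1n\sum_j(s_j^\top v)^2\sigma_j\min\{m(j),n/i\}^2\qquad(i\le n/2).$$
For fixed $j$, put $T=\min\{m(j),n/q\}\ge1$. The interval $[q,q+n/(4T)]$ lies below $n/2$ and contains at least $n/(4T)$ integers $i$. For each of them, $\min\{m(j),n/i\}\ge4T/5$. Hence $\sum_{i\ge q}t_i\gtrsim v^\top\Gamma v$.

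Now group the indices by their residue modulo $q$. By monotonicity, each class has sum at least $q^{-1}\sum_{i\ge q}t_i$. Therefore $\prod_i(1+t_i)\ge(1+q^{-1}\sum_{i\ge q}t_i)^q$, which proves (12).

**Step 2: change of measure.** For $t>0$, put $V_t=\widehat G+tI$ and $\Theta_t=\|V_t^{-1/2}\Gamma V_t^{-1/2}\|$. For each data set,
$$\Theta_t^{q/2}(q-1)!!\le\mathbb E_{v\sim\mathcal N(0,V_t^{-1})}(v^\top\Gamma v)^{q/2}=\det(V_t/t)^{1/2}\,\mathbb E_{v\sim\mathcal N(0,I/t)}\Big[(v^\top\Gamma v)^{q/2}e^{-v^\top\widehat Gv/2}\Big].$$
Divide by the determinant factor and average over the data. By (12), the average of the bracket is at most $(q/c)^{q/2}$ for every $v$. Since $(q-1)!!\ge(q/2e)^{q/2}$,
$$\big\|\Theta_t\det(V_t/t)^{-1/q}\big\|_{L^{q/2}}\lesssim1\qquad\text{for every }t>0. \tag{13}$$

**Step 3: consequences.** Take $t=\lambda$. For large $\kappa$, Lemma E.5 and Hölder's inequality give $\Theta_\lambda\le Z$. This is $\Gamma\preceq ZV$.

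For $j\le k$ we have $m(j)\le2\Lambda\min\{m(j),n/k\}$. This follows from monotonicity of $m$ if $r<0$, and from (S3) if $r>0$. The modes $j>k$ contribute $O(h(k))=O(\Lambda\lambda)$ to $G$ in operator norm. Hence $G\preceq C\Lambda(\Gamma+\lambda I)\preceq Z\Lambda V$.

Suppose $k=M$. The block $(4M,8M]$ gives $\Gamma\succeq c\lambda I$. For $0<\epsilon<1$, we have $\det(I+\widehat G/(\epsilon\lambda))\le\epsilon^{-M}e^{\mathcal J}$. So (13) gives $\|\Theta_{\epsilon\lambda}\|_{L^p}\lesssim\epsilon^{-1/2}$ for any prescribed $p$. If $\hat\mu_M\le\epsilon\lambda$, then $\Theta_{\epsilon\lambda}\gtrsim1/\epsilon$. Thus $\mathbb P(\hat\mu_M\le\epsilon\lambda)\lesssim\epsilon^{p/2}$, which bounds all moments of $\lambda/\hat\mu_M$ of order below $p/2$. ∎

**Lemma E.7 (Safeguarded filters).** *$0\preceq\Phi\preceq ZV^{-1}$ and $V\Psi^2\preceq Z\lambda(R\lambda)^{-\zeta}I\preceq Z\lambda I$.*

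*Proof.* Let $\bar R=\sum_t\bar\gamma_t$. Since $\mathbb E\operatorname{Tr}\widehat G\lesssim\min\{P,\tau\}$, Assumption 3 gives
$$R/\bar R\le1+2\gamma\operatorname{Tr}\widehat G\le Z .$$
On an eigenvector of $\widehat G$ with eigenvalue $s$, the filter $\Psi$ acts by a number in $[0,e^{-\bar Rs}]$. The filter $\Phi$ acts by a number in $[0,\min\{R,1/s\}]$. Because $R\lambda\ge1$, we get $V\Psi\preceq(\lambda+1/\bar R)I\preceq Z\lambda I$.

If $k<M$, then $R<1/\tilde h(k+1)\lesssim1/\lambda$, and both claims follow. If $k=M$, Lemma E.6 gives $s\ge\lambda/Z$. Hence $1/s\le Z/(s+\lambda)$ and $e^{-\bar Rs}\lesssim(\bar Rs)^{-\zeta}\le Z(R\lambda)^{-\zeta}$. ∎

**Lemma E.8 (Self-normalized score).** *For every fixed unit vector $\phi$,*
$$\|V^{-1/2}\widehat E^\top\phi\|^2\le Z\Big(\phi^\top\Omega\phi\,\frac kn+\mathcal M\Big),\qquad \|\widehat EV^{-1/2}\|_F^2\le Z\Big(\frac kn+\mathcal M\Big).$$

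*Proof.* We treat the two parts of $\widehat E$ in (2) separately.

**Innovations.** Put $\omega^2=\phi^\top\Omega\phi$ and $g=U\Xi^\top S^\top\phi/(\omega\sqrt n)$. Order the tokens by trajectory and then by position. The variable $\phi^\top S\xi_{i,p+1}\sim\mathcal N(0,\omega^2)$ is independent of the past, including $u_{i,p}$. Therefore
$$\mathbb E\exp\big(v^\top g-v^\top\widehat Gv/2\big)=1\qquad\text{for every }v.$$
Integrating over $v\sim\mathcal N(0,I/\lambda)$ gives $\mathbb E\exp\big((g^\top V^{-1}g-\mathcal J)/2\big)=1$. With Lemma E.5, this yields $g^\top V^{-1}g\le Zk$. So the innovation part in direction $\phi$ is at most $Z\omega^2k/n$. For the Frobenius norm, sum over an orthonormal basis, using Minkowski's inequality and $\operatorname{Tr}\Omega\lesssim1$.

**Misspecification.** Let $Y=\|DXU^\top V^{-1/2}\|_F^2/n^2$. We show $Y\le Z\mathcal M$. Since $U^\top V^{-1}U\preceq nI$, (2) and Appendix B give
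$$Y\le\|DX\|_F^2/n\le Z\mathcal A .$$
If $r<0$ and $\Lambda>1$, then $1/m(M)\le1/m(k)<k/n$. So (4) gives $\mathcal A\lesssim M^{1-b}k/n$, which settles the case $r<0$.

Let $r>0$. Then $\Lambda\le2$, so $V^{-1}\preceq Z(G+\lambda I)^{-1}$. Put $\Delta=XX^\top/n-H$ and $g_j=(G+\lambda I)^{-1/2}s_j$. By (2),
$$DXU^\top(G+\lambda I)^{-1/2}/n=\sum_{i,j}\Delta_{ij}D_ig_j^\top .$$
The entries $\Delta_{ij}$ with $i\le j$ are centered and uncorrelated. Their variances are $(1+\mathbf 1_{i=j})\operatorname{Tr}(K_iK_j)/n^2$, and $\operatorname{Tr}(K_iK_j)\le nh_j\|K_i\|$. So the expected squared Frobenius norm of this matrix is at most
$$\frac2n\Big(\sum_i\|K_i\|\|D_i\|^2\Big)\operatorname{Tr}\big(G(G+\lambda I)^{-1}\big)\lesssim M^{1-b}\,\frac kn ,$$
by Lemmas E.1 and E.3. The squared norm is a Gaussian polynomial of degree four. Hence $Y\le ZM^{1-b}k/n$. ∎
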